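# A short correctness proof for the reconstruction of the essential graph from the standard imset

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network model can be represented uniquely by a graph, the essential graph, or by an integer vector, the standard imset. Studený and Vomlel gave a two-stage algorithm that recovers the former from the latter. We give a short proof that the algorithm is correct for the standard imset of every acyclic directed graph, whatever choices are made during the run. We also show that its intermediate result lists the cliques of the closure graphs of the essential graph. The only external result this proof uses is the Verma–Pearl characterization of equivalence. The same method, together with standard facts on chain graphs, gives the formula for the standard imset of any chain graph equivalent to a Bayesian network.

## 1 Introduction

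A procedure that learns the structure of a Bayesian network searches among statistical models, and one model is usually described by many acyclic directed graphs. It is therefore convenient to have a single representative for each model. The usual graphical choice is the *essential graph* (Andersson et al., 1997a), which keeps the arrows on which all these graphs agree. An algebraic choice is the *standard imset* (Studený, 2005), a vector of which the common quality criteria are affine functions.

Studený and Vomlel (2004) described how to pass between the two. In one direction they gave a formula. In the other, harder, direction they gave an algorithm that first decomposes the imset into a sequence of sets and then builds the graph from that sequence. Its correctness is the main theorem considered here. The route laid out in their paper goes through merging of chain components, the structure theory of essential graphs, and a classification of the values of the imset in terms of the core, cliques, separators and parent sets. The correctness proof forms the core of the 29-page journal version (Studený and Vomlel, 2009); for merging, see also Studený et al. (2009).

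Hemmecke et al. (2010) later found an easier procedure. They transform the standard imset into the *characteristic imset*, read off the edges and immoralities, and invoke the completeness theorem for the orientation rules of Meek (1995). That is a different algorithm, and its analysis does not show that the two-stage algorithm works. We borrow their transformation in Lemma 2, but do not need Meek's theorem.

Our proof keeps the essential graph out of the first stage altogether. A standard imset is a signed sum attached to a sequence of sets. One lemma on deleting a set from such a sequence shows both that a shortest sequence has no cancellation between its members and their overlaps, and that every step of the first stage is sound. The second stage is then a direct induction from the definition of the essential graph. The proof uses no merging of components, no junction trees or decomposability, and no characterization of essential graphs.

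Section 2 recalls the basic concepts. Section 3 attaches an imset to a sequence of sets and derives the chain graph formula as a by-product. Section 4 contains the deletion lemma. The algorithm is stated and proved correct in Section 5.

## 2 Basic concepts

### 2.1 Graphical notions

Throughout, $N$ is a finite non-empty set. Graphs may have arrows $a\to b$ and lines $a-b$, with at most one edge between two nodes. We write $H_A$ for the subgraph induced by $A$, and $\mathrm{pa}_H(b)=\{a: a\to b\}$. An acyclic directed graph is called a *DAG*. An *immorality* is a configuration $a\to c\leftarrow b$ with $a,b$ distinct and non-adjacent.

A set is *line-complete* if it is non-empty and any two of its nodes are joined by a line. A *clique* is a maximal line-complete set, and a *component* is a maximal set connected by lines.

Let $C$ be a component of a chain graph $H$, and let $P=\mathrm{pa}_H(C)$ be the set of parents of its nodes. The *closure graph* for $C$ is the moral graph of $H_{C\cup P}$. It is obtained by dropping directions and joining all pairs of nodes in $P$.

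### 2.2 Equivalence and essential graph

Two graphs are *equivalent*, written $F\sim G$, if they define the same conditional independence restrictions. We use the following theorem of Verma and Pearl (1991) without further mention: *two DAGs are equivalent iff they have the same adjacencies and the same immoralities.*

The *essential graph* $G^*$ of a DAG $G$ has the adjacencies of $G$. An edge is an arrow $a\to b$ in $G^*$ if $a\to b$ in every DAG equivalent to $G$, and is a line otherwise.

Call a non-empty set $B$ a *block with base $P$* in a DAG $G$ if its nodes are pairwise adjacent and $\mathrm{pa}_G(b)\setminus B=P$ for all $b\in B$. The next lemma is a version of the familiar reversal of a covered arrow (Chickering, 1995).

**Lemma 1** *Redirecting the edges inside a block according to any linear order of the block gives an equivalent DAG.*

*Proof.* Take a topological order of $G$ and move all nodes of $B$, in their new order, to the position of the earliest one. The base still precedes $B$, and arrows leaving $B$ still point forward. Hence the new graph is acyclic. In either graph, an arrow $b\to b'$ inside $B$ is in no immorality, because all other parents of $b'$ lie in $B\cup P$ and so are adjacent to $b$. The remaining arrows are unchanged. ∎

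### 2.3 Imsets

An *imset* is an integer-valued function on the subsets of $N$. The imset $\delta_A$ has value 1 at $A$ and 0 elsewhere. The *standard imset* of a DAG $G$ over $N$ is

$$u_G=\delta_N-\delta_\emptyset+\sum_{a\in N}\big(\delta_{\mathrm{pa}_G(a)}-\delta_{\{a\}\cup\mathrm{pa}_G(a)}\big).\tag{1}$$

The following fact is due to Studený (2005). We prove it using the characteristic imset of Hemmecke et al. (2010).

**Lemma 2** *DAGs $F,G$ over $N$ satisfy $u_F=u_G$ iff $F\sim G$.*

*Proof.* Put $c_G(S)=1-\sum_{T\supseteq S}u_G(T)$. By downward induction on $S$, the function $c_G$ determines $u_G$. By (1), $c_G(\emptyset)=1$, and for $S\neq\emptyset$ the value $c_G(S)$ counts the nodes $a\in S$ with $S\setminus\{a\}\subseteq\mathrm{pa}_G(a)$. There is at most one such node.

Thus $a,b$ are adjacent iff $c_G(\{a,b\})=1$. For non-adjacent $a,b$, we have $a\to c\leftarrow b$ iff $c_G(\{a,b,c\})=1$. So $u_F=u_G$ implies $F\sim G$.

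Conversely, let $F\sim G$, $a\in S$ and $S\setminus\{a\}\subseteq\mathrm{pa}_G(a)$. Let $b$ be the last node of $S$ in a topological order of $F$. If some other $s\in S$ were non-adjacent to $b$, then $s\to a\leftarrow b$ would be an immorality of $G$, hence of $F$, contrary to the choice of $b$. Therefore $S\setminus\{b\}\subseteq\mathrm{pa}_F(b)$. By symmetry, $c_F=c_G$. ∎

## 3 General formula

### 3.1 Growing sequences

For a sequence $\sigma=(V_1,\dots,V_n)$ of subsets of $N$, with $n\ge1$, put $Y_0=\emptyset$ and

$$Y_i=V_1\cup\dots\cup V_i,\qquad Z_i=V_i\cap Y_{i-1},\qquad R_i=V_i\setminus Y_{i-1}.$$

We call the $V_i$ the *members* and the $Z_i$ the *overlaps* of $\sigma$. Overlaps are counted with multiplicity. The sequence is *growing* if every $R_i$ is non-empty; its members are then distinct. For a growing sequence with union $Y=Y_n$, define

$$u_\sigma=\delta_Y-\delta_\emptyset+\sum_{i=1}^n(\delta_{Z_i}-\delta_{V_i})
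=\delta_Y+\sum_{i=2}^n\delta_{Z_i}-\sum_{i=1}^n\delta_{V_i}.\tag{2}$$

A growing sequence also defines a DAG $G_\sigma$ over $Y$. Order each $R_i$ arbitrarily, and let the parents of $r\in R_i$ be the nodes of $Z_i$ and the predecessors of $r$ in $R_i$. The terms of (1) for the nodes of $R_i$ telescope to $\delta_{Z_i}-\delta_{V_i}$. Hence

$$u_{G_\sigma}=u_\sigma\quad\text{whenever }Y=N.\tag{3}$$

Every DAG $G$ is of the form $G_\sigma$: list the sets $\{a\}\cup\mathrm{pa}_G(a)$ in a topological order.

### 3.2 Chain graphs

This subsection is not needed for the reconstruction algorithm. It uses three standard facts.

- Equivalent chain graphs have the same adjacencies and immoralities (Frydenberg, 1990).
- The closure graphs of a chain graph equivalent to a DAG are decomposable (Andersson et al., 1997b).
- The cliques of a decomposable graph can be listed as $K_1,\dots,K_m$, starting with any prescribed clique, so that each *separator* $S_t=K_t\cap(K_1\cup\dots\cup K_{t-1})$, $t\ge2$, lies in an earlier clique. The separators and their multiplicities do not depend on the list (Lauritzen, 1996, Chapter 2; Studený, 2005, Lemma 7.2).

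**Theorem 1** (Studený and Vomlel) *Let $H$ be a chain graph over $N$ equivalent to a DAG $G$. Then*

$$u_G=\delta_N-\delta_\emptyset+\sum_C\Big(\delta_{\mathrm{pa}_H(C)}-\sum_K\delta_K+\sum_S\delta_S\Big),\tag{4}$$

*where $C$ runs over the components of $H$, and $K$ and $S$ run over the cliques and the separators (with multiplicity) of the closure graph for $C$.*

*Proof.* Order the components so that all arrows point forward. For each $C$, list the cliques as above with $K_1\supseteq P=\mathrm{pa}_H(C)$, and concatenate these lists. The overlaps belonging to $C$ are $P,S_2,\dots,S_m$. Omit $K_1$ if it equals $P$. We obtain a growing sequence $\sigma$ such that $u_\sigma$ is the right-hand side of (4). By (3) and Lemma 2, it suffices to show that $G_\sigma$ has the adjacencies and immoralities of $H$.

Let $b\in C$ first occur in $K_t$, and let $a\ne b$ occur no later. They are adjacent in $G_\sigma$ iff $a\in K_t$, and in that case they are adjacent in $H$ because $b\notin P$. Conversely, suppose they are adjacent in $H$. Then $a\in C\cup P$, so $a\in K_1\cup\dots\cup K_t$. The first clique $K_s$ containing both nodes is $K_t$: if $s>t$, both would lie in $S_s$ and hence in an earlier clique.

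Every arrow of $H$ is thus an arrow of $G_\sigma$, so immoralities of $H$ are immoralities of $G_\sigma$. If $a\to c\leftarrow b$ is an immorality of $G_\sigma$ with $c\in C$, then $a,b$ lie in one clique of the closure graph for $C$ but are non-adjacent in $H$. Hence $a,b\in P$, and $a\to c\leftarrow b$ in $H$. ∎

## 4 Formula without cancellation

The next lemma is the key step. The move in its proof is similar to the one used to remove redundant sets from a perfect sequence (Lauritzen, 1996, Chapter 2). Here no running intersection property is assumed, and the deleted set need not lie in another member.

**Lemma 3** *Let $\sigma$ be a growing sequence with union $Y$ and $n\ge2$ members. Let $V=V_i$, and suppose that*

$$Z=V\cap\bigcup_{k\ne i}V_k$$

*is an overlap of $\sigma$. Then the other members can be arranged into a growing sequence $\sigma'$ whose overlaps are those of $\sigma$ with one copy of $Z$ removed. Its union is $Y'=Y\setminus(V\setminus Z)$, and*

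$$u_{\sigma'}=u_\sigma-(\delta_Y+\delta_Z-\delta_{Y'}-\delta_V).\tag{5}$$

*Proof.* Clearly $Z_i\subseteq Z$. If $Z=Z_i$, every node that $V$ shares with another member already occurs before $V$. Deleting $V$ then changes no other overlap.

Otherwise $Z$ meets $R_i$, so $Z=Z_j$ for some $j>i$. Delete $V$ and move $V_j$ into its place. For $k<j$, $k\neq i$, we have

$$V_j\cap V_k=Z\cap V_k=V\cap V_k .$$

So $V_j$ acquires the overlap $Z_i$, and these $V_k$ keep their overlaps. The members $V_k$ with $k>j$ keep theirs too, since $V\cap V_k\subseteq Z\subseteq V_j$. Thus only $Z_j$ disappears.

In both cases no member's overlap becomes larger, so $\sigma'$ is growing. Formula (5) follows from (2). ∎

Call a growing sequence *reduced* if none of its members equals any of its overlaps.

**Corollary 1** *For every DAG $G$ over $N$ there is a reduced sequence $\sigma$ with union $N$ and $u_\sigma=u_G$.*

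*Proof.* By Section 3.1 there are growing sequences with union $N$ and imset $u_G$. Take a shortest one, and suppose $V_i=Z_j$. Then $j\ne i$ and $V_i\subseteq V_j$, so Lemma 3 applies with $Z=V=V_i$. It gives a shorter sequence with the same union and, by (5), the same imset. This is a contradiction. ∎

**Example** The running example of Studený and Vomlel (2004) is the model of the DAG with arrows $a\leftarrow e\to f$, $a\to c\leftarrow b$, $a\to d\leftarrow b$ and $d\to g\leftarrow f$. Writing sets as words, it comes from the sequence $(e,ef,b,ae,abd,dfg,abc)$. The member $e$ is also an overlap. Deleting it leaves a reduced sequence with overlaps $\emptyset,\emptyset,e,ab,df,ab$.

## 5 Reconstruction algorithm

We restate the algorithm given in Tables 2 and 3 of Studený and Vomlel (2004).

**First stage.** Start with the input imset $u$ and with $Y=N$. Repeat whichever step applies.

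1. If $u=0$, output $Y$ and stop.
2. If $u\ne0$ and $u(Y)=0$, output $Y$ and replace it by a largest $M\subseteq Y$ with $u(M)\ne0$.
3. If $u(Y)\ne0$, let $\mathcal V=\{V\subseteq Y:u(V)<0\}$ and $\mathcal L=\{L\subsetneq Y:u(L)>0\}\cup\{\emptyset\}$. Let $W$ be the set of nodes lying in at least two sets of $\mathcal V$. Choose any $V\in\mathcal V$ such that $Z=V\cap W$ belongs to $\mathcal L$ and $R=V\setminus Z$ is non-empty. Output $V$, subtract $\delta_Y+\delta_Z-\delta_{Y\setminus R}-\delta_V$ from $u$, and replace $Y$ by $Y\setminus R$.

For the second stage, call $D\subseteq Z$ a *head* of $Z$ in a graph $H$ if $D$ is line-complete and $\mathrm{pa}_H(d)=Z\setminus D$ for all $d\in D$. A head is automatically a component of $H_Z$, so this is exactly the test in their Table 3. There is at most one head, because two different heads would be disjoint and each would consist of parents of the other.

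**Second stage.** Let $\sigma=(V_1,\dots,V_n)$ be the output of the first stage read backwards. Start with the graph with no nodes. For $i=1,\dots,n$:

1. Let $X_i$ be the head of $Z_i$ in the current graph, or $\emptyset$ if there is none.
2. Add the nodes of $R_i$, and join them by lines to each other and to all nodes of $X_i$.
3. Add arrows from all nodes of $Z_i\setminus X_i$ to all nodes of $R_i$.

The construction makes sense for any growing sequence $\sigma$. Denote its result by $H_\sigma$.

**Theorem 2** (Studený and Vomlel) *Let $G$ be a DAG over $N$, and run the algorithm on $u_G$. Whatever choices are made, the following hold.*

*(a) Every step of the first stage can be carried out, and the stage stops.*

*(b) The second stage returns the essential graph $G^*$.*

*(c) The first stage outputs exactly the cliques of the closure graphs for the components of $G^*$, each once.*

We prove one lemma for each stage and then combine them.

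### 5.1 The first stage

**Lemma 4** *Let $\sigma$ be a reduced sequence with union $Y$. Every run of the first stage started from $(u_\sigma,Y)$ stops in step 1. Its output, read backwards, is a sequence with the same members and the same overlaps as $\sigma$.*

*Proof.* We use induction on the length $n$ of $\sigma$. If $n=1$, then $u_\sigma=0$ and the output is $Y=V_1$.

Let $n\ge2$. We claim that the next step can be carried out, outputs a member $V$ to which Lemma 3 applies, and passes to the corresponding pair $(u_{\sigma'},Y')$.

Suppose first that $V_n=Y$. Lemma 3 applies to $V=V_n$ with $Z=Z_n=Y_{n-1}=Y'$, and (5) gives $u_\sigma=u_{\sigma'}$. So $u_\sigma$ vanishes outside the subsets of $Y'$. Moreover $u_\sigma(Y')>0$ by (2), because $Y'=Z_n$ and $\sigma$ is reduced. Hence step 2 applies, outputs $V_n$, and replaces $Y$ by $Y'$.

Suppose now that $V_n\ne Y$. Then no member or overlap equals $Y$, so $u_\sigma(Y)=1$ and step 3 applies. Since $\sigma$ is reduced, (2) shows that $\mathcal V$ is the set of members and $\mathcal L$ is the set of overlaps. For a member $V$, the set $V\cap W$ is the set $Z$ of Lemma 3. Thus every permitted choice satisfies the hypothesis of that lemma, and the update is (5). At least one choice is permitted, namely $V_n$, because $V_n\cap W=Z_n$ and $R_n\neq\emptyset$.

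This proves the claim. The sequence $\sigma'$ is again reduced. By induction, the rest of the run stops, and its output read backwards has the members and overlaps of $\sigma'$. Appending $V$ restores the missing member and the missing overlap $V\cap Y'=Z$. ∎

**Example** In the running example, removing $abc$, $dfg$ and $abd$ leaves $(ef,b,ae)$. Any of these three members may be chosen next. If $ef$ is chosen, then $Z=e$ is the overlap of $ae$, and Lemma 3 moves $ae$ to the front, leaving $(ae,b)$.

### 5.2 The second stage

Every node of $X_i\cup R_i$ has the parent set $Z_i\setminus X_i$, and later rounds never change the parents of an existing node. Consequently,

$$\text{nodes joined by a line in }H_\sigma\text{ have the same parents.}\tag{6}$$

Property (6) and part (ii) below are known for essential graphs (Andersson et al., 1997a; Meek, 1995). We do not assume them: part (ii) is proved together with part (i) and carries the induction.

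**Lemma 5** *For every growing sequence $\sigma$:*

*(i) $H_\sigma$ is the essential graph of $G_\sigma$.*

*(ii) Every line-complete set $D$ of $H_\sigma$ is a block in some DAG equivalent to $G_\sigma$, with base equal to the common parent set of the nodes of $D$ in $H_\sigma$.*

*Proof.* We use induction on the number of rounds, starting from the graph with no nodes. Write $G,H,Z,R,X$ for $G_\sigma,H_\sigma,Z_n,R_n,X_n$. Let $G',H'$ be the graphs over $Y'=Y_{n-1}$ built from the first $n-1$ members. By construction, $G$ and $H$ have the same adjacencies. There are three kinds of edges to check.

*Edges inside $Y'$.* Every DAG $F\sim G$ restricts to a DAG $F_{Y'}\sim G'$. Conversely, every DAG $F'\sim G'$ extends to a DAG equivalent to $G$ by attaching $R$ as in $G$, since the immoralities at nodes of $R$ depend only on the adjacencies within $Z$. So $G^*$ agrees on $Y'$ with $(G')^*=H'$. The extension also gives (ii) for $D\subseteq Y'$.

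*Edges inside $X\cup R$.* By induction, choose $F'\sim G'$ in which $X$ is a block with base $Z\setminus X$; if $X=\emptyset$, take $F'=G'$. In the extension of $F'$, the set $X\cup R$ is a block with base $Z\setminus X$. By Lemma 1, all its edges are lines in $G^*$. A line-complete set $D$ of $H$ that meets $R$ lies in $X\cup R$. Reordering this block so that $D$ comes first completes the proof of (ii).

*Edges between $Z\setminus X$ and $R$.* We must show that they point towards $R$ in every DAG $F\sim G$. So suppose that $r\to z$ in $F$, with $r\in R$ and $z\in Z$. We show that $z\in X$.

Let $B=\{b\in Z: r\to b\text{ in }F\}$, and take any $b\in B$.

- The node $b$ is adjacent to every other $y\in Z$. Otherwise $b\to r\leftarrow y$ would be an immorality of $G$ but not of $F$.
- Every parent $p\in Y'$ of $b$ in $F$ lies in $Z$. Otherwise $p\to b\leftarrow r$ would be an immorality of $F$ but not of $G$.
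- For $y\in Z\setminus B$ we have $y\to r\to b$ in $F$, and so $y\to b$ by acyclicity.

Thus $B$ is a block with base $Z\setminus B$ in $F_{Y'}$. Reorder it so that $z$ comes last. By Lemma 1 we get a DAG $F'\sim G'$ with $\mathrm{pa}_{F'}(z)=Z\setminus\{z\}$.

Since $H'$ is the essential graph of $F'$, we have $\mathrm{pa}_{H'}(z)\subseteq Z$, and the set $D=Z\setminus\mathrm{pa}_{H'}(z)$ consists of $z$ and nodes joined to $z$ by lines. By (6), every node of $D$ has the parent set $Z\setminus D$ in $H'$.

Any two nodes of $D\setminus\{z\}$ are adjacent. Otherwise they would form an immorality at $z$ in $F'$, whose edges would be arrows in $H'$. The edge between them is a line, since neither is a parent of the other. Hence $D$ is the head of $Z$ in $H'$, and $z\in D=X$. ∎

### 5.3 Proof of Theorem 2

Corollary 1 and Lemma 4 give (a). They also show that the output, read backwards, is a reduced sequence $\sigma$ with union $N$ and $u_\sigma=u_G$. By (3) and Lemma 2, $G_\sigma\sim G$. Lemma 5 now gives $H_\sigma=G^*$, which is (b).

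For (c), we first show that the cliques of $H_\sigma$ are exactly the line-complete sets $K_i=X_i\cup R_i$. By construction, a line-complete set lies in $K_j$, where $j$ is the last index for which it meets $R_j$. So every clique is some $K_j$.

Conversely, suppose that $K_i\cup\{v\}$ is line-complete for some $v\notin K_i$. Choose such a node $v\in R_j$ with $j$ minimal. The preceding observation gives $j>i$ and $K_i\subseteq X_j$. As $X_j$ is line-complete and lies in $Y_{j-1}$, minimality forces $X_j=K_i$. Adding the common parent set to both sides gives $Z_j=V_i$. This is impossible, because $\sigma$ is reduced.

Finally, by (6), all nodes of a component $C$ have the same parent set $P$. The cliques of its closure graph are therefore the sets $K\cup P$, where $K\subseteq C$ is a clique of $H_\sigma$. Over all components, these are the sets $K_i\cup(Z_i\setminus X_i)=V_i$, and they are distinct because $\sigma$ is growing. ∎

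## Conclusions

The two stages of the reconstruction algorithm work for separate and elementary reasons. The first stage repeatedly deletes a member from a reduced sequence, whose members and overlaps can be read from the imset and the current set $Y$. The second stage computes the essential graph of the DAG defined by any growing sequence. That the intermediate sets are cliques of closure graphs is a consequence of these two facts and is not needed to prove either of them.
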